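\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}_{\alpha,\beta}^{m_0,n}}

\title{Blindness to Success in One Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-averse policy gradient methods learn from their worst episodes, and can stall when these episodes all have the same return. Greenberg, Chow, Ghavamzadeh and Mannor quantified this \emph{blindness to success}: if the lowest $\beta$-fraction of the return distribution is constant, then training at risk level $\alpha<\beta$ with batch size $N$ escapes within $n$ steps with probability at most $ne^{-2N(\beta-\alpha)^2}$. Their proof relies on Hoeffding's inequality. We give a shorter proof, with the same hypotheses and constants, that invokes no concentration inequality. The escape probability of one batch is a polynomial in the mass of the lowest return, and the bound is read off from its first derivative.
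\end{abstract}

\section{Introduction}
\label{sec:intro}

In risk-averse reinforcement learning, a policy is often judged by its Conditional Value at Risk (CVaR), the mean of the lowest $\alpha$-fraction of its returns. The CVaR policy gradient (CVaR-PG) of \citet{tamar} optimizes this objective by sampling $N$ episodes and weighting each one by its shortfall below the empirical $\alpha$-quantile. If no episode falls short, nothing is learned. The main theorem of \citet[Theorem~1]{greenberg} shows that a flat lower tail keeps CVaR-PG in this state for a time exponential in $N$. We give a simpler proof of that theorem.

\textbf{An illustrative example -- two arms}:
Suppose that an episode is a single choice between an arm that pays $0$ and an arm that pays $1$, and that the policy picks the bad arm with probability $x=1/4$. Let $\alpha=0.05$ and $N=400$. Any batch with at least $20$ zeros has empirical quantile $0$, and thus gradient $0$. An average batch has $100$ zeros, so the policy almost never moves, although most of its episodes succeed.

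Our proof treats $x$ as a variable. Let $f(x)$ be the probability that a batch has fewer than $\alpha N$ zeros. For $x>\alpha$, each such batch has fewer zeros than expected, so increasing $x$ makes it less likely, at a relative rate of at least $4N(x-\alpha)$. The integral of this rate from $\alpha$ to $\beta$ is $2N(\beta-\alpha)^2$, exactly the required exponent.

\textbf{Contribution:}
\begin{enumerate}
\item We prove the blindness theorem at full strength, using only a union bound, one derivative and the inequality $x(1-x)\le1/4$ (Section~\ref{sec:blindness}; the complete proof is in Appendix~\ref{app:blindness}).
\item We note that the same argument gives the exact escape probability and a better exponent (Section~\ref{sec:rate}).
\end{enumerate}

\subsection{Related Work}
\label{sec:related}

\citet{huang} observed a CVaR plateau in a two-armed example. The definitions and the theorem in Section~\ref{sec:blindness} are due to \citet{greenberg}, and so is the observation, which we reuse, that the policy is frozen until the empirical quantile leaves the flat tail. Later remedies include mixture policies \citep{luo24}, return capping \citep{mead} and quantile gradients \citep{luo26}. These works refer to \citet{greenberg} for the phenomenon, and we know of no later proof of the theorem.

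The underlying binomial inequality is classical \citep{chernoff,okamoto,hoeffding}, and \citet{mulzer} surveys five approaches to it. The closest to ours is the likelihood-ratio, or encoding, argument (\citealp{chen}; \citealp[Section~3.4]{mulzer}). It compares two binomial laws and gives a relative-entropy exponent, which Pinsker's inequality then converts to a quadratic one. Our calculation is an infinitesimal form of that comparison, in which the two stages become a single line.

The ingredients of this line are known. The derivative formula is the score-function identity, familiar from policy gradients \citep{williams} and percolation \citep[Section~2.5]{grimmett}. Applying $x(1-x)\le1/4$ inside a derivative comes from the textbook proof of Pinsker's inequality \citep[Lemma~11.6.1]{cover}. The combination may well be folklore, and we claim no new binomial bound.

\section{Problem Formulation}
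\label{sec:formulation}

Fix a Markov decision process and a parameterized policy $\pi_\theta$. A policy $\pi$ induces a law $P^\pi$ on trajectories $\tau=\{(s_t,a_t,r_t)\}_{t=0}^T$, whose return is $R(\tau)=\sum_t\gamma^tr_t$. Write
\[
F^\pi(r)=P^\pi(R\le r),\qquad q^\pi_u=\min\{r\mid F^\pi(r)\ge u\}\quad(0<u<1)
\]
for the distribution function and the quantiles of the return.

\textbf{CVaR-PG:}
Fix a risk level $\alpha\in(0,1)$ and a batch size $N\ge1$. At step $m$, the training history determines a policy $\pi_m=\pi_{\theta_m}$. Given this history, the algorithm draws $N$ independent trajectories from $P^{\pi_m}$, with returns $R_{m,1},\dots,R_{m,N}$, and computes
\begin{align}
\hat q_m&=\min\big\{r \,\big|\, \#\{i: R_{m,i}\le r\}\ge\alpha N\big\},\label{eq:quantile}\\
g_m&=\frac1{\alpha N}\sum_{i=1}^N\min(R_{m,i}-\hat q_m,\,0)\sum_{t=0}^T\nabla_\theta\log\pi_{\theta_m}(a_{m,i,t}\mid s_{m,i,t}).\label{eq:grad}
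\end{align}
This is the estimator of \citet{tamar}, with the coefficient $\mathbf 1_{R\le\hat q}\,(R-\hat q)$ written as a minimum. The update is $\theta_{m+1}=\theta_m+\eta_mg_m$. As in the original proof, all that matters about the update is that $g_m=0$ leaves the policy unchanged.

\section{Stagnation of CVaR-PG}
\label{sec:analysis}

Section~\ref{sec:blindness} presents the theorem and compares its proofs. Section~\ref{sec:rate} gives a refinement, which the proof of the theorem does not use.

\subsection{Blindness to Success}
\label{sec:blindness}

We recall two notions from \citet{greenberg}. The first describes a flat lower tail, such as that of the two-armed policy above with $\beta=1/4$.

\begin{definition}[Tail barrier]
\label{def:barrier}
For $\beta\in(0,1)$, we say that $\pi$ has a $\beta$-tail barrier when $u\mapsto q^\pi_u$ is constant on $(0,\beta]$.
\end{definition}

The original definition also lists the level $u=0$, which we do not need. The second notion describes a run whose empirical quantile never rises above the initial barrier.

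\begin{definition}[Blindness to success]
\label{def:blindness}
For $0<\alpha<\beta<1$ and integers $m_0,n\ge1$, blindness to success is the event
\[
\B=\big\{\hat q_m\le q_\beta^{\pi_{m_0}}\ \text{ for all } m_0\le m<m_0+n\big\}.
\]
Its complement is written $\lnot\B$.
\end{definition}

\begin{theorem}[{\citealp[Theorem~1]{greenberg}}]
\label{thm:blindness}
For all $0<\alpha<\beta<1$ and $m_0,n,N\ge1$,
\[
\PP\big(\lnot\B\,\big|\,\pi_{m_0}\text{ has a $\beta$-tail barrier}\big)\le ne^{-2N(\beta-\alpha)^2}.
\]
\end{theorem}

\begin{proof}[Proof sketch (complete proof in Appendix~\ref{app:blindness})]
The first batch whose quantile exceeds the barrier must be drawn from $\pi_{m_0}$. So the probability is at most $nf(p)$, where $p\ge\beta$ is the mass of the lowest return and
\begin{equation}
\label{eq:f}
f(x)=\sum_{0\le k<\alpha N}\binom Nk x^k(1-x)^{N-k}.
\end{equation}
Termwise differentiation gives $f'(x)\le-4N(x-\alpha)f(x)$ on $(\alpha,1)$. Since $f(\alpha)\le1$, it follows that $f(p)\le e^{-2N(p-\alpha)^2}$.
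\end{proof}

\textbf{Comparison with earlier proofs}:
The main saving is in the bound for one batch, for which \citet{greenberg} cite Hoeffding's inequality. The usual proof of that inequality applies Markov's inequality to an exponential moment, bounds the moment by Hoeffding's lemma, and optimizes a free parameter. The shortest substitute that we know in the literature is the likelihood-ratio route of Section~\ref{sec:related}. It needs two separate arguments: monotonicity of the ratio in $k$, and Pinsker's inequality. The derivative of $f$ replaces both, and takes about as much work as Pinsker's inequality alone.

A smaller saving is in the passage from one batch to $n$. The original proof introduces auxiliary events, bounds their conditional probabilities inductively, multiplies them and linearizes the product. Looking at the first escape reduces this to a union bound.

\subsection{Escape Probability and Its Exponent}
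\label{sec:rate}

Dropping the union bound and the estimate $x(1-x)\le1/4$ gives the exact escape probability and recovers Chernoff's exponent
\begin{equation}
\label{eq:d}
d(\alpha,\beta)=\int_\alpha^\beta\frac{x-\alpha}{x(1-x)}\,dx
=\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}.
\end{equation}
In the two-armed example with $n=10^6$, this lowers the bound from about $1.3\cdot10^{-8}$ to less than $10^{-19}$.

\begin{proposition}[Escape probability]
\label{prop:rate}
Condition on a history before batch $m_0$ for which $\pi=\pi_{m_0}$ has a $\beta$-tail barrier with $\beta>\alpha$, and let $p=F^\pi(q^\pi_\beta)$. Then
\[
\PP(\lnot\B)=1-(1-f(p))^n\le ne^{-Nd(\alpha,\beta)}.
\]
\end{proposition}

\begin{proof}[Proof sketch (complete proof in Appendix~\ref{app:rate})]
Until the first escape, every step has the same chance $f(p)$ to escape. For the exponent, integrate the bound on $f'/f$ with its denominator $x(1-x)$ left in place.
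\end{proof}

\section{Summary and Future Work}

We derived the blindness theorem from the first derivative of one polynomial, with no loss in generality or constants. The proof shares two limitations with the original. First, the tail must be exactly flat. Second, a zero gradient must leave the policy unchanged, which excludes optimizers that carry momentum from earlier steps. Removing either limitation would require control of the drift of the policy before its first escape.

\begin{thebibliography}{99}

\bibitem[Chen(2013)]{chen}
X.~Chen. A likelihood ratio approach for probabilistic inequalities. arXiv:1308.4123, 2013.

\bibitem[Chernoff(1952)]{chernoff}
H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.}, 23:493--507, 1952.

\bibitem[Cover and Thomas(2006)]{cover}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.

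\bibitem[Greenberg et~al.(2022)]{greenberg}
I.~Greenberg, Y.~Chow, M.~Ghavamzadeh, and S.~Mannor. Efficient risk-averse reinforcement learning. In \emph{NeurIPS}, 2022. arXiv:2205.05138.

\bibitem[Grimmett(1999)]{grimmett}
G.~Grimmett. \emph{Percolation}. Springer, 2nd edition, 1999.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Huang et~al.(2021)]{huang}
A.~Huang, L.~Leqi, Z.~C. Lipton, and K.~Azizzadenesheli. On the convergence and optimality of policy gradient for Markov coherent risk. arXiv:2103.02827, 2021.

\bibitem[Luo and Delage(2026)]{luo26}
Y.~Luo and E.~Delage. Boosting CVaR policy optimization with quantile gradients. In \emph{ICML}, 2026. arXiv:2601.22100.

\bibitem[Luo et~al.(2024)]{luo24}
Y.~Luo, Y.~Pan, H.~Wang, P.~Torr, and P.~Poupart. A simple mixture policy parameterization for improving sample efficiency of CVaR optimization. In \emph{Reinforcement Learning Conference}, 2024. arXiv:2403.11062.

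\bibitem[Mead et~al.(2025)]{mead}
H.~Mead, C.~Costen, B.~Lacerda, and N.~Hawes. Return capping: Sample-efficient CVaR policy gradient optimisation. In \emph{ICML}, 2025. arXiv:2504.20887.

\bibitem[Mulzer(2018)]{mulzer}
W.~Mulzer. Five proofs of Chernoff's bound with applications. arXiv:1801.03365, 2018.

\bibitem[Okamoto(1959)]{okamoto}
M.~Okamoto. Some inequalities relating to the partial sum of binomial probabilities. \emph{Ann. Inst. Statist. Math.}, 10:29--35, 1959.

\bibitem[Tamar et~al.(2015)]{tamar}
A.~Tamar, Y.~Glassner, and S.~Mannor. Optimizing the CVaR via sampling. In \emph{AAAI}, 2015.

\bibitem[Williams(1992)]{williams}
R.~J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8:229--256, 1992.

\end{thebibliography}

\appendix

\section{Blindness to Success: Proof of Theorem~\ref{thm:blindness}}
\label{app:blindness}

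\begin{proof}
It suffices to prove the bound conditionally on each history before batch $m_0$ for which $\pi=\pi_{m_0}$ has a $\beta$-tail barrier. Let $b=q^\pi_\beta$ and $p=F^\pi(b)\ge\beta$. The returns of $\pi$ are almost surely at least $b$: otherwise some $r<b$ has $u=F^\pi(r)\in(0,\beta)$, and $q^\pi_u\le r<b$ contradicts the barrier.

Say that step $m\ge m_0$ \emph{escapes} if $\hat q_m>b$, that is, if fewer than $\alpha N$ of its returns are at most $b$. Given the past, a step that uses $\pi$ escapes with probability $f(p)$, where $f$ is the polynomial~\eqref{eq:f}. If it does not escape, then $R_{m,i}\ge b\ge\hat q_m$ for all $i$, so $g_m=0$ by~\eqref{eq:grad} and the next step also uses $\pi$. Hence, almost surely, the first escape can only occur under $\pi$, and
\[
\PP(\lnot\B)\le\sum_{m=m_0}^{m_0+n-1}\PP(\pi_m=\pi,\ \hat q_m>b)\le nf(p).
\]

For $\alpha<x<1$ and $k<\alpha N$, we have $k-Nx\le-N(x-\alpha)<0$ and $x(1-x)\le1/4$. Therefore
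\begin{equation}
\label{eq:derivative}
f'(x)=\sum_{0\le k<\alpha N}\frac{k-Nx}{x(1-x)}\binom Nk x^k(1-x)^{N-k}\le-4N(x-\alpha)f(x).
\end{equation}
So the continuous function $e^{2N(x-\alpha)^2}f(x)$ is nonincreasing on $[\alpha,1]$. Its value at $\alpha$ is the probability $f(\alpha)\le1$. Thus $f(p)\le e^{-2N(p-\alpha)^2}\le e^{-2N(\beta-\alpha)^2}$.
\end{proof}

Note that~\eqref{eq:derivative} remains valid if the sum runs over $k\le\alpha N$. The proof therefore also covers the upper empirical quantile, defined by a count $>\alpha N$ in~\eqref{eq:quantile}.

\section{Escape Probability: Proof of Proposition~\ref{prop:rate}}
\label{app:rate}

\begin{proof}
By Appendix~\ref{app:blindness}, if none of the steps $m_0,\dots,m-1$ escapes, then step $m$ uses $\pi$ and escapes with conditional probability $f(p)$. Hence $\PP(\B)=(1-f(p))^n$.

We have already shown that $\PP(\lnot\B)\le nf(p)$, and $f(p)\le f(\beta)$ by~\eqref{eq:derivative}. On $[\alpha,\beta]$, the term $k=0$ makes $f$ positive, and the equality in~\eqref{eq:derivative} gives
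\[
(\log f)'(x)\le-N\,\frac{x-\alpha}{x(1-x)}=-N\Big(\frac{1-\alpha}{1-x}-\frac\alpha x\Big).
\]
Integrating from $\alpha$ to $\beta$ and using $f(\alpha)\le1$ yields $f(\beta)\le e^{-Nd(\alpha,\beta)}$.
\end{proof}

Note that Lemma~1 of \citet{greenberg} also displays the stronger one-batch bound $\exp\big(-\frac{N(\beta-\alpha)^2}{2\beta(1-\beta)}\big)$, which their argument neither derives nor uses. For $\beta\le1/2$, this bound on $f(p)$ follows from~\eqref{eq:d}, since $x(1-x)\le\beta(1-\beta)$ on $[\alpha,\beta]$. For larger $\beta$ it can fail: with $\alpha=0.05$ and $p=\beta=0.9$ it is below $e^{-4N}$, whereas $f(p)\ge(1-p)^N=10^{-N}>e^{-4N}$. Theorem~\ref{thm:blindness} is unaffected.

\end{document}
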